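# Optimal Functional Inverse Regression for Arbitrary Responses via Tests of Conditional Mean Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slicing-free inverse regression turns one statistic for conditional mean independence into an estimator of the central subspace. Its optimality, and its extension to high-dimensional or functional responses, were left open. We prove that the estimation and testing problems are equivalent. For every response space and every class of bounded inverse regression curves, estimating the central subspace to squared error $\varepsilon$ takes, up to constants, as many observations as testing conditional mean independence at level $e^{-\ell}$. Here $\ell$ is the sample size that linear regression needs for the same error. The constants do not depend on the response. The predictor may be a function or a vector, with unknown covariance. With two or more indices, $\varepsilon$ must be below a negative power of the logarithm of the sample size. As consequences, we obtain the minimax rate for a sparse high-dimensional response, show that distance-based methods can be exponentially suboptimal, and quantify the cost of a functional response.

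## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few linear features without losing information about a response $Y$. Its target is the *central subspace* $\mathcal S_{Y|X}$, by which we mean the smallest finite-dimensional space $\mathcal S$ with $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$.

*Sliced inverse regression* (SIR, Li, 1991) recovers this space from $\mathbb E[X|Y]$ by averaging the predictor over slices of the response. Ferré and Yao (2003) gave a functional version (FSIR). For a scalar response the method is well understood. Lin et al. (2021) and Huang et al. (2023) found minimax rates for vector predictors. Chen et al. (2023) proved that FSIR attains the rate of functional linear regression and that this rate is optimal.

Slices are hard to choose, and their number grows exponentially with the dimension of $Y$. Several methods therefore avoid them. Mai et al. (2023) used the *martingale difference divergence matrix* of Lee and Shao (2018), which descends from the measure of conditional mean dependence of Shao and Zhang (2014). Ying and Yu (2022) used a related construction for responses in metric spaces. Tian, Yu and Chen (2023) introduced the *martingale difference divergence operator* (MDDO) and based on it *functional slicing-free inverse regression* (FSFIR) for $Y\in\mathbb R^q$. They proved an upper bound on its error, which reappears in Tian et al. (2026). They asked for a decision-theoretic study and for a treatment of high-dimensional and functional responses.

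Both questions depend on how the response affects the difficulty of SDR. The minimax results above do not address this, and a separate analysis would seem necessary for each kind of response. In this paper we give one answer for all of them. The response matters only through a testing problem in which the predictor does not appear.

### 1.1 Major contributions

Let $N_{\rm est}(\varepsilon)$ be the minimax sample size for estimating $\mathcal S_{Y|X}$ to squared error $\varepsilon$. Let $N_{\rm test}(\ell)$ be the minimax sample size for detecting conditional mean dependence at level $e^{-\ell}$. Under the conditions of Theorem 3, our main result is
$$N_{\rm est}(\varepsilon)\asymp N_{\rm test}\big(\ell(\varepsilon)\big),\tag{1.1}$$
where $\ell(\varepsilon)$ is the sample size required by linear regression. In other words, the effective sample size of inverse regression is minus the logarithm of the smallest $p$-value that a test can reliably deliver.

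First, we convert any estimator into a test. This gives a lower bound for every class of responses, already for Gaussian predictors.

Second, we convert any test into an estimator, at the cost of a constant factor in sample size. The construction extends the MDDO from a quadratic statistic to statistics of arbitrary order. It needs no slices, no topology on the response space, and no knowledge of the eigenfunctions of $X$.

Finally, we evaluate (1.1) for three classes of responses. In one of them the optimal sample size grows like $\log q$, while FSFIR needs at least order $\sqrt q$.

The closest precedent that we know is the equivalence between learning and refutation of Vadhan (2017) and Kothari and Livni (2018). They also extract a predictor from the sensitivity of a test to one label. Their reductions allow polynomial losses in sample size, so they do not determine rates.

Section 2 defines the testing problem. Section 3 states the model and the first reduction. Section 4 gives the second reduction and the main theorem. Section 5 contains the applications, and Section 6 concludes. All proofs are in the appendices.

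### Notations

The space $\mathcal H$ is $\mathcal L_2([0,1])$ or $\mathbb R^p$. For an operator $B$, we write $B^*$, $\mathrm{Im}(B)$, $\|B\|$ and $\sigma_j(B)$ for its adjoint, image, norm and singular values. The projection onto $\mathcal S$ is $P_{\mathcal S}$. We take $\mathbb EX=0$, and $\Gamma=\mathbb E[X\otimes X]$ has eigenpairs $(\lambda_j,\phi_j)$ in decreasing order. The Euclidean and $L_2(\mu)$ norms are $|\cdot|$ and $\|\cdot\|_\mu$, and $[k]=\{1,\dots,k\}$.

A function on $\{\pm1\}^k$ is identified with its unique extension to $\mathbb R^k$ that is affine in each coordinate. Its value at $x\in[-1,1]^k$ is its expectation under independent signs with means $x_i$.

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $d,K,\alpha_1,\alpha_2$ introduced below.

## 2 Tests of Conditional Mean Independence

### 2.1 Review of the MDDO

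With $(X',Y')$ an independent copy of $(X,Y)$, the MDDO is $-\mathbb E[X\otimes X'\,\|Y-Y'\|]$. Thus
$$\mathrm{MDDO}(X|Y)\,v=\mathbb E[Xg_v(Y)],\qquad g_v(y)=-\mathbb E\big[\langle v,X\rangle\|y-Y\|\big].\tag{2.1}$$
So FSFIR regresses transformed responses $g_v(Y)$ on $X$, a view of inverse regression due to Chen and Li (1998). The transformation comes from differentiating the test kernel $-x_1x_2\|y_1-y_2\|$ in $x_1$. We will differentiate a general test in the same way.

### 2.2 General tests

Fix $d\geqslant1$ and any measurable space $\mathcal Y$.

**Definition 1.** A *curve class* $\mathcal M$ is a nonempty set of pairs $(\mu,m)$. Here $\mu$ is a probability measure on $\mathcal Y$, and $m:\mathcal Y\to\mathbb R^d$ is measurable, with $\int m\,d\mu=0$, $\int mm^\top d\mu$ nonsingular and $|m|\leqslant1/4$.

No convexity, smoothness or domination is required. Let $\mathbb A$ be the set of $d\times d$ matrices with all singular values in $[1/2,2]$. For $(\mu,m)\in\mathcal M$ and $A\in\mathbb A$, generate an observation $(\xi,T)$ as follows. The pair $T=(J,Y)$ consists of $Y\sim\mu$ and an independent *tag* $J$, uniform on $[d]$. The sign $\xi\in\{\pm1\}$ satisfies
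$$\mathbb E[\xi\mid T]=(Am(Y))_J.\tag{2.2}$$

**Definition 2.** A *test of exponent $\ell$* is a measurable function $\psi\in[0,1]$ of $k$ observations with two properties.

- **Level.** For all fixed $T_1,\dots,T_k$ and all fixed signs with $J_i\ne1$, the average of $\psi$ over the signs with $J_i=1$ is at most $e^{-\ell}$.
- **Power.** For i.i.d. observations from (2.2), $\mathbb E\psi\geqslant2/3$ for all $(\mu,m)\in\mathcal M$ and $A\in\mathbb A$.

Let $N_{\rm test}(\ell)$ be the least $k$ for which such a test exists, or $\infty$ if there is none.

Any $V\in[-1,1]$ can be rounded at random to a sign with the same conditional mean. For $d=1$, Definition 2 is therefore the problem of testing $\mathbb E[V|Y]=0$ for a bounded scalar $V$. For $d\geqslant2$, one coordinate is tested and the others serve as side information.

**Lemma 1.** *For $\ell\geqslant3$ and every integer $r\geqslant1$, we have $\ell\leqslant N_{\rm test}(\ell)$ and $N_{\rm test}(r\ell)\leqslant5rN_{\rm test}(\ell)$.*

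A test may be too irregular to differentiate, so we smooth it. After averaging over permutations, we may assume that $\psi$ is symmetric in the observations. For $\xi\in\{\pm1\}^k$, put
$$f(\xi,T)=\ell^{-1}\log\big\{1+e^{\ell}\,\psi(3\xi/4,\,T)\big\},\tag{2.3}$$
and extend $f$ to be affine in each sign. We write $\partial_i$ for the derivative in the $i$-th sign.

**Lemma 2.** *Let $\ell\geqslant5$.*

*(i) On $\{\pm1\}^k$, we have $0\leqslant f\leqslant2$ and $\sum_i(\partial_if)^2\leqslant576/\ell$.*

*(ii) If the mean in (2.2) is multiplied by $4/3$, then $\mathbb Ef\geqslant2/3$. If it is then replaced by zero on $\{J=1\}$, we have $\mathbb Ef\leqslant1/6$.*

Thus a small level yields a small gradient.

## 3 From Estimators to Tests

### 3.1 Review of FSIR

Under the linearity and coverage conditions, $\mathbb E[X|Y]$ spans $\Gamma\mathcal S_{Y|X}$ (Ferré and Yao, 2003). We assume this conclusion and require the coordinates of $\mathbb E[X|Y]$ to belong to $\mathcal M$. Throughout, $K$ is any constant exceeding a threshold that depends only on $d,\alpha_1,\alpha_2$.

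**Assumption 1.** We have $\mathcal S_{Y|X}=\mathrm{Im}(B)$ and $\mathbb E[X|Y]=\Gamma Bm(Y)$, where $Y\sim\mu$ and $(\mu,m)\in\mathcal M$. The operator $B=(\beta_1,\dots,\beta_d):\mathbb R^d\to\mathcal H$ satisfies $K^{-1}\leqslant\sigma_d(B)\leqslant\|B\|\leqslant K$.

**Assumption 2.** For all $v\in\mathcal H$,
$$\mathbb E\langle v,X\rangle^4\leqslant K\langle v,\Gamma v\rangle^2\quad\text{and}\quad\mathbb E[\langle v,X\rangle^2\mid Y]\leqslant K\langle v,\Gamma v\rangle\ \text{ a.s.}$$

**Assumption 3.** One of the following two cases is fixed.

- **(F)** $\mathcal H=\mathcal L_2([0,1])$, $K^{-1}j^{-\alpha_1}\leqslant\lambda_j\leqslant Kj^{-\alpha_1}$ and $|\langle\beta_i,\phi_j\rangle|\leqslant Kj^{-\alpha_2}$, where $\alpha_1>1$ and $\alpha_2>1/2$.
- **(V)** $\mathcal H=\mathbb R^p$ with $p>d$, and $K^{-1}\leqslant\lambda_j\leqslant K$.

**Remark 1.** The number $1/4$ in Definition 1 is a normalization, since a constant factor can be moved from $m$ to $B$. Boundedness itself is a restriction. The operator $\Gamma$ is unknown, and no gaps between its eigenvalues are assumed.

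Set
$$\ell(\varepsilon)=\bar p\,\varepsilon^{-\rho},\qquad(\bar p,\rho)=\Big(1,\ \frac{\alpha_1+2\alpha_2}{2\alpha_2-1}\Big)\text{ in (F)},\qquad(\bar p,\rho)=(p,1)\text{ in (V)}.$$
This inverts the usual rates of linear regression; see Hall and Horowitz (2007) for (F). Let $N_{\rm est}(\varepsilon)$ be the least i.i.d. sample size for which some estimator $\widehat{\mathcal S}$, possibly randomized, satisfies
$$\mathbb P\big(\|P_{\widehat{\mathcal S}}-P_{\mathcal S_{Y|X}}\|^2\leqslant\varepsilon\big)\geqslant0.9\tag{3.1}$$
under every law obeying Assumptions 1 to 3.

### 3.2 Principle of the reduction

Given testing data, we plant a random subspace, encode each sign in an artificial predictor, and reject if the estimator recovers the subspace. An entropy inequality shows that this can happen for only an exponentially small fraction of sign patterns.

**Theorem 1.** *Let $\varepsilon\leqslant c$. Suppose that an estimator based on $n$ observations satisfies (3.1) under all laws that obey Assumptions 1 to 3 and have a Gaussian predictor. Then $N_{\rm test}(c\,\ell(\varepsilon))\leqslant n$.*

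The laws used in the proof satisfy the linearity and coverage conditions and share one known covariance operator.

## 4 The Algorithm and Its Convergence Rate

### 4.1 Inverse regression from a test

Let $\psi$ be a test of exponent $\ell\geqslant5$ on $k$ observations, and define $f$ by (2.3). Take $n\geqslant k$ pairs $(X_i,Y_i)$ and draw independent uniform tags $J_i$. For $\mathbf v=(v_1,\dots,v_d)\in\mathcal H^d$, put
$$V_i=\langle v_{J_i},X_i\rangle,\qquad T_i=(J_i,Y_i),\qquad W_i=(V_i,T_i).$$
For $u\in[0,1]$, let $W_i^u=(uV_i,T_i)$ if $J_i=1$, and $W_i^u=W_i$ otherwise. Define
$$\widehat g_{\mathbf v}(y)=\frac kd\binom n{k-1}^{-1}\sum_{i_2<\dots<i_k}\int_0^1\partial_1f\big((0,(1,y)),W^u_{i_2},\dots,W^u_{i_k}\big)\,du.\tag{4.1}$$
For $d=1$ and the kernel $f=-x_1x_2\|y_1-y_2\|$, formula (4.1) gives exactly the empirical version of $g_v$ in (2.1). Write $R=48\sqrt{k/\ell}$.

**Proposition 1.** *Suppose that $\mathbb E[V|T]=\frac43(Am(Y))_J$ for some $(\mu,m)\in\mathcal M$ and $A\in\mathbb A$, with $Y\sim\mu$. Suppose also that $\mathbb E[V^2|T]\leqslant\kappa$, where $\kappa\geqslant1$. If $n\geqslant10^5\kappa k$, then with probability at least $1/2$,*
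$$\|\widehat g_{\mathbf v}\|_\mu\leqslant R\quad\text{and}\quad\int\tfrac43(Am)_1\,\widehat g_{\mathbf v}\,d\mu\geqslant\tfrac14.$$

A suitable $\mathbf v$ is unknown, so we search over a finite net. The constants $N_0,C_1,p_0$, the net $\mathcal N$ and the clipping level $L$ are specified in Appendix E.

**Algorithm 1.** Split the sample into $N_0+3$ blocks of size $n=C_1k$.

1. In (F), let $\mathcal V$ be the span of the top $p_0$ sample eigenfunctions of the first block. In (V), let $\mathcal V=\mathbb R^p$. Form the net $\mathcal N\subset\mathcal V$.
2. On each of the next $N_0$ blocks, compute $\widehat g_{\mathbf v}$ for all $\mathbf v\in\mathcal N^d$. These functions and the zero function are the *candidates*.
3. Clip each candidate to $[-L,L]$. Retain those whose empirical second moment on the next block is at most $2R^2$.
4. On that block, compute a median-of-means estimate $\widehat e(v,g)$ of $\mathbb E[\langle v,X\rangle g(Y)]$ for each $v\in\mathcal N$ and each retained $g$. Choose $v_1,\dots,v_d$ and $g_1,\dots,g_d$ to maximize $\sigma_d\big([\widehat e(v_i,g_j)]_{i,j}\big)$.
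5. On the last block, form $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$. Let $\widehat\Gamma_\tau^\dagger$ invert its eigenvalues above $\tau$ and annihilate the rest. Here $\tau=\ell^{-\alpha_1/(\alpha_1+2\alpha_2)}$ in (F) and $\tau=0$ in (V).

Return $\widehat{\mathcal S}=\mathrm{span}\{\widehat\Gamma_\tau^\dagger\sum_iX_ig_j(Y_i):j\in[d]\}$, summing over the last block.

### 4.2 Convergence rate and equivalence

For a sufficiently large constant $C$, consider the condition
$$\ell\geqslant C\bar p,\qquad\text{and also}\quad3\ell\geqslant\bar p\log k\ \text{ if }d\geqslant2.\tag{4.2}$$

**Proposition 2.** *Under Assumptions 1 to 3 and (4.2), with probability at least $0.95$, the function $g=(g_1,\dots,g_d)^\top$ from Step 4 satisfies*
$$\sigma_d\Big(\int mg^\top d\mu\Big)\geqslant c\quad\text{and}\quad\int|g|^2d\mu\leqslant Ck/\ell.$$

Step 5 is thus a linear regression with order $k$ observations and noise variance at most of order $k/\ell$. It is as accurate as an ordinary regression with $\ell$ observations.

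**Theorem 2.** *Under Assumptions 1 to 3 and (4.2), Algorithm 1 uses at most $Ck$ observations, and with probability at least $0.9$,*
$$\|P_{\widehat{\mathcal S}}-P_{\mathcal S_{Y|X}}\|^2\leqslant C(\bar p/\ell)^{1/\rho}.$$

The two reductions now give the main result.

**Theorem 3.** *There are $\varepsilon_0,C>0$, depending only on $d,K,\alpha_1,\alpha_2$, with the following property. For every measurable space $\mathcal Y$, every curve class $\mathcal M$ and every $\varepsilon\leqslant\varepsilon_0$, the number $k=N_{\rm test}(\ell(\varepsilon))$ satisfies*
$$\frac kC\leqslant N_{\rm est}(\varepsilon)\leqslant\begin{cases}Ck,&d=1,\\ Ck\,(1+\varepsilon^\rho\log k),&d\geqslant2.\end{cases}$$
*In particular, (1.1) always holds for $d=1$, and it holds for every $d$ when $\varepsilon\leqslant(\log k)^{-1/\rho}$.*

## 5 Minimax Rates for Three Classes of Responses

Each class below consists of all pairs allowed by Definition 1 that have the stated properties. The signal strength $\lambda>0$ is at most a small constant.

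**Example 1 (the MDDO class).** Let $\mathcal Y$ be a nonzero separable Hilbert space and let $d$ be arbitrary. Require $\mathbb E\|Y\|\leqslant1$ and $-\mathbb E[m(Y)m(Y')^\top\|Y-Y'\|]\succeq\lambda I_d$.

**Example 2 (high-dimensional response).** Let $d=1$, $\mu=N(0,I_q)$ and $m(y)=\chi(\langle\theta,y\rangle)$. The unknown unit vector $\theta$ has at most $s\in[q]$ nonzero entries. The unknown function $\chi$ satisfies $(\mathbb E[\zeta\chi(\zeta)])^2\geqslant\lambda$ for $\zeta\sim N(0,1)$.

**Example 3 (functional response).** Let $d=1$ and let $\mathcal Y$ be a compact metric space. The law $\mu$ is arbitrary, $m$ is 1-Lipschitz, and $\|m\|_\mu^2\geqslant\lambda$. Let $H(r)$ be the largest size of an $r$-separated subset of $\mathcal Y$, and suppose $H(2\sqrt\lambda)\geqslant2$.

**Proposition 3.** *Let $\ell\geqslant3$.*

*(i) In Example 1, $\lambda N_{\rm test}(\ell)\asymp\ell$.*

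*(ii) In Example 2, $\lambda N_{\rm test}(\ell)\asymp\ell+s\log(1+\sqrt{q\ell}/s)$.*

*(iii) In Example 3, $\ell+\sqrt{\ell H(2\sqrt\lambda)}\lesssim\lambda N_{\rm test}(\ell)\lesssim\ell+H(\sqrt\lambda/8)$.*

These calculations use standard testing methods. Part (ii) follows Collier et al. (2017), and the same expression with $\ell=\log\log n$ appears in Liu et al. (2021). Theorem 3 turns the calculations into results for SDR, which we describe in case (F).

In Example 1 with $\lambda$ fixed, the minimax squared error has order $n^{-(2\alpha_2-1)/(\alpha_1+2\alpha_2)}$ for every response dimension, finite or infinite. The exponent in the FSFIR bound of Tian, Yu and Chen (2023) is below $(2\alpha_2-1)/(2\alpha_1+2\alpha_2+1)$. That bound is in expectation, has different moment assumptions, and uses the true eigenfunctions.

In Example 2,
$$N_{\rm est}(\varepsilon)\asymp\frac1\lambda\Big\{\varepsilon^{-\rho}+s\log\Big(1+\frac{\sqrt{q\varepsilon^{-\rho}}}s\Big)\Big\}.\tag{5.1}$$
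For $s=q$, the error can be made to vanish exactly when $q=o(n^2\lambda^2)$. Its order is then $\min(n\lambda,n^2\lambda^2/q)^{-1/\rho}$. Cai and Zhang (2018) found a similar elbow for singular subspaces.

Formula (5.1) also shows that FSFIR is not minimax in general. An estimator that uses the responses only through their pairwise distances is unchanged when they are rotated. If it succeeds for $s=1$, it therefore succeeds for $s=q$. At fixed $\varepsilon$ and $\lambda$ it needs at least order $\sqrt q$ observations, whereas order $\log q$ suffices for $s=1$.

In Example 3, take $\mathcal Y$ to be a Hölder ball of smoothness $a$ in $\mathcal L_2([0,1])$, so that $\log H(r)$ has order $r^{-1/a}$. For small $\lambda$, and with $c_a,C_a$ depending on the ball,
$$\varepsilon^{-\rho}+\exp\big(c_a\lambda^{-1/(2a)}\big)\lesssim\lambda N_{\rm est}(\varepsilon)\lesssim\varepsilon^{-\rho}+\exp\big(C_a\lambda^{-1/(2a)}\big).$$
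A functional response thus has an additive cost that is exponential in a power of $1/\lambda$. Beyond that cost, the rate is the same as for a scalar response.

## 6 Concluding Remarks

Building an SDR estimator from a test of conditional mean independence is an optimal strategy, provided the test suits the response. Upper and lower bounds for the testing problem transfer directly to the central subspace.

The result has limitations. It concerns bounded curves and a fixed, known $d$. For $d\geqslant2$, a logarithmic gap remains at very coarse accuracy. Algorithm 1 uses the model constants, and it can take exponential time because it averages over subsets of the sample. It would be useful to know when a fast test yields a fast estimator.

## A Proof of Lemma 1

Since $|Am|\leqslant1/2$, the tested signs have conditional density at most $(3/2)^k$ relative to fair signs. Hence $2/3\leqslant(3/2)^ke^{-\ell}$, which gives $\ell\leqslant k$.

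Next, run a test independently on $r'=4r+1$ blocks and take a majority vote. The power remains at least $2/3$. The level is at most $2^{r'}e^{-\ell r'/2}\leqslant e^{-\ell r'/4}\leqslant e^{-r\ell}$. ∎

## B Proof of Lemma 2

(i) We use the argument behind Chang's level-one inequality; compare Impagliazzo et al. (2014). Fix $T$ and let $G(x)=1+e^\ell\psi(3x/4)$. On the cube, $1\leqslant G\leqslant1+e^\ell\leqslant e^{2\ell}$, so $0\leqslant f\leqslant2$.

Flipping one sign interchanges the weights $7/8$ and $1/8$ in the average defining $G$. It therefore changes $G$ by a factor of at most $7$, and
$$|\partial_if(\xi)|\leqslant\frac{7\,|\partial_iG(\xi)|}{\ell\,G(\xi)}.$$
Let $\xi'$ have independent sign coordinates with mean vector $3\xi/4$. Let $\widetilde{\mathbb E}$ denote expectation after tilting by the density $(1+e^\ell\psi(\xi'))/G(\xi)$, and put $z=\widetilde{\mathbb E}\xi'-\mathbb E\xi'$. Since $\mathrm{var}(\xi_i')=7/16$, we have $\partial_iG/G=12z_i/7$. The tilting density is at most $e^{2\ell}$, so Jensen's inequality and Hoeffding's lemma give
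$$e^{|z|^2}\leqslant\widetilde{\mathbb E}e^{\langle z,\xi'-\mathbb E\xi'\rangle}\leqslant e^{2\ell+|z|^2/2}.$$
Thus $|z|^2\leqslant4\ell$, and $\sum_i(\partial_if)^2\leqslant144|z|^2/\ell^2\leqslant576/\ell$.

(ii) By concavity, $\log(1+e^\ell x)\geqslant\ell x$ on $[0,1]$. Under the first law, $\mathbb Ef\geqslant\mathbb E\psi(3\xi/4,T)$. The right side is the power of $\psi$ under (2.2), because $\psi$ is affine in each sign. Under the second law, the level condition gives $\mathbb E\psi(3\xi/4,T)\leqslant e^{-\ell}$. Jensen's inequality then yields $\mathbb Ef\leqslant(\log2)/\ell\leqslant1/6$. ∎

## C Proof of Theorem 1

We first prove an entropy bound. Its proof uses the identity known in coding theory as the area theorem (Ashikhmin et al., 2004).

**Lemma 3.** *Let $\xi$ be uniform on a subset of $\{\pm1\}^I$ of relative size $e^{-D}$. Given $\xi$, let $U_i$ be independent with densities $1+\frac12\xi_i\sin u$ relative to $N(0,1)$. Then $b_i=\mathbb E[\xi_i\mid U_j,\ j\ne i]$ satisfies $\sum_i\mathbb Eb_i^2\leqslant4D$.*

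*Proof.* Let $S$ contain each index independently with probability $a$, independently of $\xi$. With $\mathsf H$ denoting Shannon entropy for fixed $S$, set $\Psi(a)=\mathbb E_S[|S|\log2-\mathsf H(\xi_S)]$. Then $\Psi(0)=0$, $\Psi(1)=D$, and
$$\Psi'(a)=\sum_i\mathbb E_S\big[\log2-\mathsf H(\xi_i\mid\xi_{S\setminus i})\big].$$
This derivative is nonnegative. It is also nondecreasing, since conditioning reduces entropy. Hence $\Psi'(1/2)\leqslant2D$. For $a=1/2$, Pinsker's inequality gives
$$\sum_i\mathbb E\big(\mathbb E[\xi_i\mid S\setminus i,\ \xi_{S\setminus i}]\big)^2\leqslant4D.$$
We may generate $U_j$ from the density $1+\xi_j\sin u$ when $j\in S$, and from $N(0,1)$ otherwise. Then $(U_j)_{j\ne i}$ is a randomized function of $(S\setminus i,\xi_{S\setminus i})$. Jensen's inequality finishes the proof. ∎

**The planted laws.** In (F), take $\lambda_j=j^{-\alpha_1}$, $\Lambda=\{\nu+1,\dots,2\nu\}$ and $\delta=\nu^{-\alpha_1/2-\alpha_2}/2$, for an integer $\nu\geqslant d$. In (V), take $\lambda_j=1$, $\Lambda=\{d+1,\dots,p\}$ and $\delta>0$ with $|\Lambda|\delta^2\leqslant1/4$. Identify $\mathcal H$ with its coordinates in a fixed basis $(\phi_j)$. For $\omega\in\{\pm1\}^\Lambda$, set
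$$\theta_1=\sqrt{1-|\Lambda|\delta^2}\,\phi_1+\delta\sum_{j\in\Lambda}\omega_j\phi_j,\qquad\theta_l=\phi_l\quad(2\leqslant l\leqslant d).$$
Given an observation $(\xi,J,Y)$, draw a sequence $Z$ with density $1+\frac12\xi\sin\langle\theta_J,z\rangle$ relative to independent standard normals. Put $X=\sum_j\sqrt{\lambda_j}Z_j\phi_j$.

Under (2.2), the density of $Z$ given $Y=y$ is
$$1+\frac1{2d}\sum_{l=1}^d(Am(y))_l\sin\langle\theta_l,z\rangle.\tag{C.1}$$
It averages to one over $y$, so $X$ is Gaussian. It is at most $3/2$, so Assumption 2 holds. Since $\mathbb E[\zeta\sin\zeta]=e^{-1/2}$ for $\zeta\sim N(0,1)$,
$$\mathbb E[X|Y]=\Gamma Bm(Y),\qquad B=(2d\sqrt e)^{-1}\Gamma^{-1/2}(\theta_1,\dots,\theta_d)A.$$
By (C.1), $\mathrm{Im}(B)$ is sufficient. By Gaussianity, any finite-dimensional sufficient space $\mathcal S$ satisfies $\mathbb E[X|Y]\in\Gamma\mathcal S$, and hence contains $\mathrm{Im}(B)$. Thus the central subspace is $\mathcal S_\omega=\mathrm{span}\{\Gamma^{-1/2}\theta_l\}$, which does not depend on $(\mu,m,A)$.

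The vectors $\Gamma^{-1/2}\theta_l$ are orthogonal, with norms in $[1,C]$. In (F), also $\delta j^{\alpha_1/2}\leqslant Cj^{-\alpha_2}$ on $\Lambda$. These constants do not involve $K$, so Assumptions 1 and 3 hold for $K$ above a fixed threshold.

**The test.** Apply the estimator to the $n$ artificial pairs $(X_i,Y_i)$. Let $\widehat\omega_j$ be the sign of $\langle P_{\widehat{\mathcal S}}\phi_1,\phi_j\rangle$, and let $\mathrm{err}$ be the fraction of $j\in\Lambda$ with $\widehat\omega_j\ne\omega_j$. For $j\in\Lambda$,
$$\langle P_{\mathcal S_\omega}\phi_1,\phi_j\rangle=\omega_j\,\delta\lambda_j^{-1/2}\sqrt{1-|\Lambda|\delta^2}\,\big/\,\|\Gamma^{-1/2}\theta_1\|^2.$$
The squared loss is therefore at least $c\nu^{1-2\alpha_2}\,\mathrm{err}$ in (F), and at least $c|\Lambda|\delta^2\,\mathrm{err}$ in (V). For small $\varepsilon$, we can choose $\nu$ or $\delta$ so that the loss is at least $100\,\varepsilon\,\mathrm{err}$ and $\delta^{-2}\geqslant c\,\ell(\varepsilon)$.

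Draw $\omega$ uniformly. Let $r(\xi,T)$ be the expectation of $\mathrm{err}$ given all $n$ testing observations, and define $\psi=1\{r\leqslant1/3\}$. Under (2.2), the guarantee (3.1) gives $\mathbb Er\leqslant0.01+0.1$. By Markov's inequality, the power is at least $0.67$.

**The level.** Fix $T$ and the signs outside $I=\{i:J_i=1\}$. Suppose that the rejection set in $\{\pm1\}^I$ is nonempty, with relative size $e^{-D}$. Draw $\xi_I$ uniformly from it, and let $\mathbb Q_\omega$ be the resulting law of the predictors.

Averaged over $\omega$, the expected value of $\mathrm{err}$ is at most $1/3$. By Assouad's lemma it is at least $\frac12\{1-\max\mathrm{TV}(\mathbb Q_\omega,\mathbb Q_{\omega'})\}$, where the maximum is over pairs differing in one coordinate. So some such pair has total variation distance at least $1/3$.

Join the two corresponding vectors $\theta_1$ by a unit-speed great-circle arc $\theta(t)$. Its length is at most $\pi\delta$. The predictors outside $I$ are independent of the others and do not depend on $\omega$, so we discard them. The remaining ones have density
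$$\mathcal L_t=\mathbb E_\xi\prod_{i\in I}\big(1+\tfrac12\xi_i\sin U_i\big),\qquad U_i=\langle\theta(t),Z_i\rangle.$$
As a function of $U_i$, this is proportional to $1+\frac12b_i\sin U_i$. Hence $|\partial_{U_i}\log\mathcal L_t|\leqslant|b_i|$.

Under $\mathcal L_t$, the variables $\langle\dot\theta(t),Z_i\rangle$ are independent standard normals, independent of all the $U_j$. Lemma 3 gives
$$\mathbb E(\partial_t\log\mathcal L_t)^2=\sum_i\mathbb E(\partial_{U_i}\log\mathcal L_t)^2\leqslant4D.$$
Integrating along the arc and using Cauchy–Schwarz, we get $1/3\leqslant\frac12\pi\delta\sqrt{4D}$. Therefore $D\geqslant(3\pi\delta)^{-2}\geqslant c\,\ell(\varepsilon)$. ∎

## D Proof of Proposition 1

Write $\mathsf U_nh$ for the average of a symmetric kernel $h$ over all subsets of the sample of the appropriate size. The next lemma compares real observations with signs.

**Lemma 4.** *Suppose that $\mathbb E[V|T]=b(T)$, where $|b|\leqslant2/3$, and $\mathbb E[V^2|T]\leqslant\kappa$, where $\kappa\geqslant1$. Let $h$ be a symmetric kernel of order $l\leqslant n$, affine in each real argument and bounded on signs. Let $\mathbb E_{\rm sign}$ denote expectation when each $V$ is replaced by a sign with conditional mean $b(T)$. Then $\mathbb E\mathsf U_nh=\mathbb E_{\rm sign}h$. The degree-$j$ part of the Hoeffding decomposition of $\mathsf U_nh$ has second moment at most $(2\kappa l/n)^j\,\mathbb E_{\rm sign}h^2$.*

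*Proof.* Integrating out one argument of $h$ uses only $b$ and the law of $T$. The two laws therefore give the same mean and the same degenerate Hoeffding kernels $h_j$, which are again affine in each real argument.

The sign $\xi$ has conditional variance at least $1/2$. For all real $a_0,a_1$, it follows that
$$\mathbb E[(a_0+a_1V)^2|T]\leqslant2\kappa\,\mathbb E[(a_0+a_1\xi)^2|T].$$
Replacing the arguments one at a time gives $\mathbb Eh_j^2\leqslant(2\kappa)^j\mathbb E_{\rm sign}h_j^2$. The second moment in question equals $\binom lj^2\binom nj^{-1}\mathbb Eh_j^2$. To conclude, use $\binom lj/\binom nj\leqslant(l/n)^j$ and $\binom lj\mathbb E_{\rm sign}h_j^2\leqslant\mathbb E_{\rm sign}h^2$. ∎

Put $\vartheta=2\kappa k/n\leqslant2\cdot10^{-5}$. Lemma 4 applies to $W^u$ for each $u\in[0,1]$. By symmetry and Lemma 2(i),
$$\mathbb E_{\rm sign}\big[1\{J_1=1\}(\partial_1f)^2\big]\leqslant576/(k\ell).\tag{D.1}$$

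**The norm.** Apply Lemma 4 for fixed $(u,y)$. Since $\sum_j\binom lj\mathbb E_{\rm sign}h_j^2=\mathbb E_{\rm sign}h^2$ and $\vartheta\leqslant1$, its proof gives $\mathbb E(\mathsf U_nh)^2\leqslant\mathbb E_{\rm sign}h^2$. Jensen's inequality in $u$ and (D.1) then give $\mathbb E\|\widehat g_{\mathbf v}\|_\mu^2\leqslant576k/\ell$. Hence $\mathbb P(\|\widehat g_{\mathbf v}\|_\mu>R)\leqslant1/4$.

**The correlation.** Let $\Theta=\int\frac43(Am)_1\widehat g_{\mathbf v}\,d\mu$, and define
$$h(W_1;W_2,\dots,W_k)=k\,1\{J_1=1\}\,V_1\int_0^1\partial_1f(W_1^u,\dots,W_k^u)\,du.$$
If $\bar h$ is the expectation of $h$ in its first argument, then $\Theta=\mathsf U_n\bar h$. By the chain rule, the symmetrization of $h$ is $f(W^1)-f(W^0)$. Writing $F_u=\mathsf U_nf(W^u)$, we obtain
$$F_1-F_0=\Theta+\frac1n\sum_{i=1}^n\Xi_i,\tag{D.2}$$
where $\Xi_i$ is the U-statistic with kernel $h(W_i;\cdot)-\bar h$, computed without observation $i$.

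Decompose $\Xi_i=\sum_{S\not\ni i}\Xi_{i,S}$ into Hoeffding components in the other observations. Each component is also centered in $W_i$, and this centering cannot increase its second moment. By Lemma 4, Jensen's inequality in $u$, and (D.1),
$$\sum_{|S|=j}\mathbb E\Xi_{i,S}^2\leqslant576\,\vartheta^j\kappa k/\ell.$$
Two components are orthogonal unless their sets $S\cup\{i\}$ coincide, and only $|S|+1$ components share such a set. Therefore
$$\mathbb E\Big(\frac1n\sum_i\Xi_i\Big)^2\leqslant\frac{576\kappa k}{n\ell}\sum_{j\geqslant0}(j+1)\vartheta^j\leqslant\frac{1152\,\vartheta}\ell\leqslant231\,\vartheta.$$
Lemmas 2 and 4 give $\mathbb E(F_1-F_0)\geqslant1/2$ and $\mathrm{var}(F_u)\leqslant4\sum_{j\geqslant1}\vartheta^j\leqslant5\vartheta$. By (D.2), $\mathbb E\Theta\geqslant1/2$ and $\mathrm{var}(\Theta)\leqslant3(5+5+231)\vartheta=723\vartheta$. Chebyshev's inequality gives $\mathbb P(\Theta<1/4)\leqslant16\cdot723\,\vartheta<1/4$. Together with the norm bound, this proves the proposition. ∎

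## E Proof of Proposition 2

**The search space.** Let $Q=B^*\Gamma|_{\mathcal V}$. Then $\|Q\|\leqslant K^2$ and
$$\mathbb E[\langle v,X\rangle|Y]=\langle Qv,m(Y)\rangle\qquad(v\in\mathcal V).$$
We claim that $\sigma_d(Q)\geqslant c_1$ with probability at least $0.99$, for a constant $c_1>0$. In (V) this holds surely.

In (F), choose a constant $j_0$ with $\sum_{i}\sum_{j>j_0}\langle\beta_i,\phi_j\rangle^2\leqslant K^{-2}/2$. Then $B^*\Gamma B\succeq\frac12\lambda_{j_0}K^{-2}I_d$. For the sample covariance of the first block, Weyl's inequality and Assumption 2 give
$$\|(I-P_{\mathcal V})\Gamma\|\leqslant\lambda_{p_0+1}+2\|\widehat\Gamma-\Gamma\|,\qquad\mathbb E\|\widehat\Gamma-\Gamma\|^2\leqslant C/n.$$
For large constants $p_0$ and $C_1$, it follows that $\sigma_d(B^*\Gamma P_{\mathcal V}B)\geqslant c$ with probability at least $0.99$. This proves the claim. We condition on a first block for which it holds.

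Let $\eta=1/2$ if $d=1$, and $\eta=1/(3\sqrt dR)$ otherwise. Take $\mathcal N$ to be an $(\eta/K^2)$-net of the ball of radius $2/c_1$ in $\mathcal V$, with at most $(C/\eta)^{\dim\mathcal V}$ points. Every $x\in\mathbb R^d$ with $|x|\leqslant2$ is within $\eta$ of $Q\mathcal N$. By (4.2), $\log|\mathcal N|\leqslant C\ell$. For all $\mathbf v\in\mathcal N^d$, we have $\mathbb E[V^2|T]\leqslant\kappa:=1+4K^2/c_1^2$. We take $C_1\geqslant10^5\kappa$.

**One direction.** Write $\gamma(g)=\int mg\,d\mu$, so that $|\gamma(g)|\leqslant\|g\|_\mu/4$. Fix a unit vector $w\in\mathbb R^d$ and an orthonormal basis $w_1=w,w_2,\dots,w_d$. Choose $v_l\in\mathcal N$ with $|Qv_l-\frac43w_l|\leqslant\eta$.

The matrix $A$ with rows $\frac34(Qv_l)^\top$ is within $3/8$ of an orthogonal matrix, so $A\in\mathbb A$. By Proposition 1, each block yields with probability at least $1/2$ a candidate $g$ with $\|g\|_\mu\leqslant R$ and $\langle Qv_1,\gamma(g)\rangle\geqslant1/4$. Such a candidate satisfies
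$$|\langle w,\gamma(g)\rangle|\geqslant1/8.\tag{E.1}$$
For $d=1$, this follows from $|Qv_1|\leqslant2$. For $d\geqslant2$, it follows from $\langle w,\gamma(g)\rangle\geqslant\frac34(\frac14-\frac14\eta R)$.

**All directions.** Every finite nonempty subset of $\mathbb R^d$ contains $d$ vectors, possibly repeated, that represent each of its members with coefficients in $[-1,1]$. This is Auerbach's argument: take a basis of the span with maximal volume and apply Cramer's rule.

In each block, choose such vectors $\gamma_1,\dots,\gamma_d$ from the values $\gamma(g)$ of its candidates with $\|g\|_\mu\leqslant R$, including zero. Put $\Sigma=\sum_l\gamma_l\gamma_l^\top$. These matrices are i.i.d. across blocks. By (E.1), for each unit $w$, the half-space $\{\Sigma:w^\top\Sigma w\geqslant(8d)^{-2}\}$ has probability at least $1/2$.

Half-spaces in $\mathbb R^{d^2}$ have VC dimension $d^2+1$. By the Vapnik–Chervonenkis uniform law of large numbers, there is $N_0=N_0(d)$ such that, with probability at least $0.99$, each of these half-spaces contains one of the $N_0$ matrices.

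On this event, every unit $w$ has a candidate with $\|g\|_\mu\leqslant R$ and $|\langle w,\gamma(g)\rangle|\geqslant1/(8d^{3/2})$. Apply Auerbach's argument again, to all blocks together. We obtain candidates $g_1^\circ,\dots,g_d^\circ$ of norm at most $R$ with
$$\sigma_d\big(\gamma(g_1^\circ),\dots,\gamma(g_d^\circ)\big)\geqslant c_0:=1/(8d^{5/2}).$$

**Selection.** Set $L=\sqrt dR^2/c_0$. Since $(|g|-L)_+\leqslant g^2/L$, clipping changes each $\gamma(g_l^\circ)$ by at most $c_0/(4\sqrt d)$. The singular value above therefore remains at least $c_0/2$.

Condition on the clipped candidates. There are at most $e^{C_2\ell}$ pairs $(v,g)$, where $C_2$ does not depend on $C_1$. For any one candidate, the multiplicative Chernoff bounds give probability at most
$$\exp\{-nR^2/(3L^2)\}\leqslant e^{-cC_1\ell}$$
of discarding it when $\|g\|_\mu\leqslant R$, or of retaining it when $\|g\|_\mu>2R$. For large $C_1$, no such error occurs, with probability at least $0.99$.

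For a variable of variance $\varsigma^2$ and $1\leqslant x\leqslant n/16$, the median of $\lceil8x\rceil$ block means has error at most $C\varsigma\sqrt{x/n}$ with probability at least $1-e^{-x}$ (Lugosi and Mendelson, 2019, Theorem 2). We use $x=(C_2+1)\ell$. If $\|g\|_\mu\leqslant2R$, the variance of $\langle v,X\rangle g(Y)$ is at most $4\kappa R^2$. With probability at least $0.99$, all the corresponding estimates therefore have error at most $C/\sqrt{C_1}$. For large $C_1$, this is at most $c_0/(16d)$.

The population matrix in Step 4 is
$$(Qv_1,\dots,Qv_d)^\top\big(\gamma(g_1),\dots,\gamma(g_d)\big).$$
Some admissible choice has smallest singular value at least $c_0/4$. Each estimated matrix is within $c_0/16$ of its population value, so the selected choice has smallest singular value at least $c_0/8$. The first factor has bounded norm, which gives the first assertion. The second follows from $\|g_j\|_\mu\leqslant2R$. The total failure probability is at most $0.04$. ∎

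## F Proofs of Theorems 2 and 3

### F.1 Proof of Theorem 2

Condition on a function $g$ satisfying Proposition 2. An invertible linear change of $g$ does not affect $\widehat{\mathcal S}$. For the analysis, we may thus assume $\int mg^\top d\mu=I_d$ and $\int|g|^2d\mu\leqslant Ck/\ell$. Then $\mathbb E[Xg(Y)^\top]=\Gamma B$.

Let $\widehat\Pi$ be the spectral projection of $\widehat\Gamma$ above $\tau$, and put $\widehat B=\widehat\Gamma_\tau^\dagger n^{-1}\sum_iX_ig(Y_i)^\top$. We have
$$\widehat B-B=\widehat\Gamma_\tau^\dagger\Omega-(I-\widehat\Pi)B,\qquad\Omega=\frac1n\sum_iX_i\big(g(Y_i)-B^*X_i\big)^\top.\tag{F.1}$$
The summands of $\Omega$ are centered. By Assumption 2 and $n\geqslant k\geqslant\ell$,
$$\mathbb E|\Omega^*v|^2\leqslant\frac Cn\Big(\frac k\ell+1\Big)\langle v,\Gamma v\rangle\leqslant\frac C\ell\langle v,\Gamma v\rangle.\tag{F.2}$$

**Case (V).** Under the fourth-moment condition in Assumption 2, $\widehat\Gamma\succeq\Gamma/2$ with probability at least $0.99$ once $n\geqslant Cp$ (Oliveira, 2016, Theorem 1.1). On this event $\widehat\Pi=I$. Then (F.2) and Markov's inequality give $\|\widehat B-B\|^2\leqslant Cp/\ell$ with probability at least $0.98$.

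**Case (F).** Put $\nu=\ell^{1/(\alpha_1+2\alpha_2)}$, so that $\tau=\nu^{-\alpha_1}$. Splitting the sum at $\nu$ gives
$$\frac1\ell\sum_j\frac{\lambda_j}{(\lambda_j+\tau)^2}\leqslant\frac{C\nu^{1+\alpha_1}}\ell=C\ell^{-1/\rho}.$$
Let $\Delta=(\Gamma+\tau)^{-1}(\widehat\Gamma-\Gamma)$. We compute Hilbert–Schmidt norms using (F.2) and $\mathbb E[\langle X,\phi_j\rangle^2\langle X,\phi_l\rangle^2]\leqslant K\lambda_j\lambda_l$. By Markov's inequality, with probability at least $0.98$,
$$\|(\Gamma+\tau)^{-1}\Omega\|^2+\|\Delta\|^2\leqslant C\ell^{-1/\rho}.\tag{F.3}$$
By (4.2), we then have $\|\Delta\|\leqslant1/2$. Since $\widehat\Gamma+\tau=(\Gamma+\tau)(I+\Delta)$ and $\|\widehat\Gamma_\tau^\dagger(\widehat\Gamma+\tau)\|\leqslant2$,
$$\|\widehat\Gamma_\tau^\dagger\Omega\|\leqslant4\|(\Gamma+\tau)^{-1}\Omega\|.$$

For the second term of (F.1), let $\Pi$ be the spectral projection of $\Gamma$ above $2\tau$, and let $G=(I-\widehat\Pi)\Pi$. Then
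$$G=\widehat\Gamma(I-\widehat\Pi)\,G\,\Gamma^{-1}\Pi-(I-\widehat\Pi)\Delta^*(\Gamma+\tau)\Gamma^{-1}\Pi.$$
Hence $\|G\|\leqslant\frac12\|G\|+\frac32\|\Delta\|$, that is, $\|G\|\leqslant3\|\Delta\|$. Moreover, $\lambda_j\leqslant2\tau$ implies $j\geqslant c\nu$, so
$$\|(I-\Pi)B\|^2\leqslant C\nu^{1-2\alpha_2}=C\ell^{-1/\rho}.$$
Finally, $\|(I-\widehat\Pi)B\|\leqslant K\|G\|+\|(I-\Pi)B\|$. Together with (F.1) and (F.3), this gives $\|\widehat B-B\|^2\leqslant C\ell^{-1/\rho}$.

In both cases, (4.2) ensures $\|\widehat B-B\|<\sigma_d(B)$. The two images therefore have dimension $d$, and
$$\|P_{\widehat{\mathcal S}}-P_{\mathcal S_{Y|X}}\|=\|(I-P_{\widehat{\mathcal S}})P_{\mathcal S_{Y|X}}\|\leqslant K\|\widehat B-B\|.$$
The total failure probability is below $0.1$. ∎

### F.2 Proof of Theorem 3

For small $\varepsilon_0$, Lemma 1 and Theorem 1 give
$$k\leqslant5\lceil1/c\rceil\,N_{\rm test}(c\,\ell(\varepsilon))\leqslant CN_{\rm est}(\varepsilon).$$
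For the upper bound, assume $k<\infty$. Let $r=r_0\lceil1+1\{d\geqslant2\}\varepsilon^\rho\log k\rceil$, where $r_0$ is a large constant integer. By Lemma 1, there is a test of exponent $r\ell(\varepsilon)$ on $k'=5rk$ observations. If $d\geqslant2$, then
$$\bar p\log k'\leqslant\bar p(2r+\log k)\leqslant3r\ell(\varepsilon).$$
So (4.2) holds. Theorem 2 gives squared error at most $Cr^{-1/\rho}\varepsilon\leqslant\varepsilon$ from at most $Crk$ observations. ∎

## G Proof of Proposition 3

For the lower bounds we take $A=1$ and compare with the law under which the tested signs are fair. By Cauchy–Schwarz, the likelihood ratio of any mixture of alternatives must have second moment at least $\frac49e^\ell\geqslant e^{\ell/2}$. For $d=1$, fixed $\mu$, and independent draws $m,m'$ from a prior on the class, this reads
$$\log\mathbb E\Big(1+\int mm'\,d\mu\Big)^k\geqslant\ell/2.\tag{G.1}$$

**(i)** By Schoenberg (1938), there is a map $\Phi$ into a Hilbert space with $\Phi(0)=0$ and $\|\Phi(y)-\Phi(y')\|^2=\|y-y'\|$. Let $S=\sum_{i:J_i=1}\xi_i\Phi(Y_i)$, and reject when $\|S\|^2>2(\ell+1)\sum_i\|Y_i\|$.

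For fair signs and fixed vectors $x_i$, we have $\mathbb P(\|\sum\xi_ix_i\|>t)\leqslant2\exp\{-t^2/(2\sum\|x_i\|^2)\}$ (Pinelis, 1994, Theorem 3.5). This gives the level. Under (2.2), the function $a=(Am)_1$ satisfies
$$2\|\mathbb E[a(Y)\Phi(Y)]\|^2=-\mathbb E[a(Y)a(Y')\|Y-Y'\|]\geqslant\lambda/4.$$
Thus $\|\mathbb ES\|^2\geqslant k^2\lambda/(8d^2)$. Also $\mathbb E\|S-\mathbb ES\|^2\leqslant k$ and $\mathbb E\sum\|Y_i\|\leqslant k$. Markov's inequality gives the required power when $k\lambda\geqslant C\ell$.

Conversely, let $\mu$ be uniform on $d+1$ equally spaced points of a unit segment starting at zero. Fix any centered $m_0$ with nonsingular covariance on these points, and set it to zero elsewhere. Its matrix in Example 1 is positive definite, so $m=C\sqrt\lambda\,m_0$ belongs to the class for small $\lambda$. The likelihood ratio has second moment at most $(1+C\lambda)^k$. Hence $k\lambda\gtrsim\ell$.

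**(ii)** Write $\Upsilon=\ell+s\log(1+\sqrt{q\ell}/s)$ and $Z=k^{-1/2}\sum_i\xi_iY_i$. For fair signs, $Z\sim N(0,I_q)$. Under (2.2), the part of $Z$ orthogonal to $\theta$ is still standard normal and is independent of $\langle\theta,Z\rangle$. We can therefore write $Z=G+a\theta$, where $G\sim N(0,I_q)$ and the random scalar $a$ satisfies $|\mathbb Ea|\geqslant\sqrt{k\lambda}/2$ and $\mathrm{var}(a)\leqslant2$.

Let $F(z)=\sum_j(|z_j|-t)_+^2$, where $t\geqslant0$ and $t^2=4\max\{0,\log(\sqrt{q\ell}/s)\}$. For $j\geqslant1$, we have $\mathbb E(|G_1|-t)_+^{2j}\leqslant e^{-t^2/2}2^jj!$. Moreover,
$$(q\ell e^{-t^2/2})^{1/2}=\min(s,\sqrt{q\ell})\lesssim\Upsilon.$$
Bernstein's inequality gives $|F(G)-\mathbb EF(G)|\leqslant C_3\Upsilon$ with probability at least $1-e^{-2\ell}$. Reject when $F(Z)>\mathbb EF(G)+C_3\Upsilon$.

With $S$ the support of $\theta$, we have the pointwise bounds
$$F(G+a\theta)-F(G)\geqslant\begin{cases}a^2/2-2\langle\theta,G\rangle^2,&t=0,\\ a^2/3-st^2-2|G_S|^2,&t>0.\end{cases}$$
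The second uses $|a\theta_j|\leqslant(|Z_j|-t)_++t+|G_j|$. If $t>0$, then $st^2+s\lesssim\Upsilon$. So the power is at least $0.9$ when $k\lambda\geqslant C\Upsilon$.

Set the test to zero for those $(Y_1,\dots,Y_k)$ at which its conditional level exceeds $e^{-\ell}$. By Markov's inequality, this costs at most $e^{-\ell}$ in power. The upper bound follows.

For the lower bound, take $\chi=\sqrt{e\lambda}\sin$. Then $\int mm'd\mu=\lambda\sinh\langle\theta,\theta'\rangle$. Form $s$ disjoint groups of $\lfloor q/s\rfloor$ coordinates. In each group, give one uniformly chosen coordinate of $\theta$ the value $\pm s^{-1/2}$, with a fair sign.

The variable $\langle\theta,\theta'\rangle$ is symmetric, and $|\sinh x|\leqslant2|x|$ on $[-1,1]$. Using $\cosh x-1\leqslant(e^x-1)^2/2$ for $x\geqslant0$, we get from (G.1)
$$\frac\ell2\leqslant\log\mathbb Ee^{2k\lambda\langle\theta,\theta'\rangle}=s\log\Big(1+\frac{\cosh(2k\lambda/s)-1}{\lfloor q/s\rfloor}\Big)\leqslant\min\Big\{2k\lambda,\ \frac{s^2}q\big(e^{2k\lambda/s}-1\big)^2\Big\}.$$
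Hence $k\lambda\gtrsim\Upsilon$.

**(iii)** Partition $\mathcal Y$ into $H=H(\sqrt\lambda/8)$ cells of diameter at most $\sqrt\lambda/4$. Let $\Pi$ be the projection on $\mathbb R^k$ that averages over observations in the same cell. For fair signs, $\mathbb E\exp(|\Pi\xi|^2/4)\leqslant2^{H/2}$. Rejecting when $|\Pi\xi|^2>4\ell+2H$ therefore has level at most $e^{-\ell}$.

Under (2.2), put $a=(Am(Y_i))_{i\leqslant k}$. If $k\lambda\geqslant C$, Chebyshev's inequality gives $|a|\geqslant|A|\sqrt{k\lambda/2}$ with probability at least $0.9$. The Lipschitz condition gives $|a-\Pi a|\leqslant|A|\sqrt{k\lambda}/4$, so on this event $|\Pi a|\geqslant\sqrt{k\lambda}/5$. Since $\mathbb E|\Pi(\xi-a)|^2\leqslant H$, the power is at least $2/3$ when $k\lambda\geqslant C(\ell+H)$.

For the lower bound, let $j=\lfloor H(2\sqrt\lambda)/2\rfloor$. Take $\mu$ uniform on $2j$ points that are $2\sqrt\lambda$-separated, and group them in pairs. On each pair, assign the values $\sqrt\lambda$ and $-\sqrt\lambda$ in random order. Extend the result to a 1-Lipschitz function on $\mathcal Y$ and clip it at $\pm\sqrt\lambda$.

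Then $\int mm'd\mu$ is $\lambda$ times an average of $j$ fair signs. By (G.1), $\ell/2\leqslant\min\{k\lambda,\ k^2\lambda^2/(2j)\}$, which gives the stated bound. ∎
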